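# An (8/7 + ε)-Approximation for Maximizing Profits of Routing in WDM Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a ring network with $k$ wavelengths, an integer capacity on every edge, and $m$ requests, each carrying a profit. The task is to route and color a most profitable subset of the requests, so that paths with a common edge get different colors and no capacity is exceeded. Li, Li, Wang and Zhao (2005) gave a 2-approximation algorithm for this problem.

We give a deterministic $(8/7+\varepsilon)$-approximation algorithm that runs in polynomial time for every fixed $\varepsilon>0$. In undirected rings it allows arbitrary profits and capacities, and some or all of the routes may be prescribed. The same ratio holds in bidirected rings in which the arcs of each direction have a common capacity. To our knowledge, the best earlier ratios were $4/3$ in undirected rings and about $1.413$ in bidirected rings, even for unit profits and no capacities.

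**Keywords:** routing, path coloring, circular-arc graph, local search, approximation algorithm

## 1. Introduction

In an optical network with wavelength division multiplexing (WDM), a connection occupies one wavelength along its whole route. Connections that meet on a fiber need different wavelengths. Since wavelengths are scarce, an operator must decide which requests to accept, as well as how to route and color them.

Wan and Liu (1998) showed that maximizing the number of accepted requests is *NP*-hard in rings, and gave an $e/(e-1)$-approximation algorithm. Nomikos et al. (2003) obtained the ratio $3/2$ in undirected rings. Caragiannis (2009) improved it to $4/3$, and obtained about $1.413$ in bidirected rings. These results assume unit profits and no edge capacities.

Li et al. (2005) considered profits and capacities together. They solved the problem exactly in chains, extending the flow method of Carlisle and Lloyd (1995), and derived 2-approximation algorithms for undirected and bidirected rings. For undirected rings with profits but no capacities, Bian and Gu (2009) obtained the ratio $3/2$. If in addition the routes are prescribed, the problem is that of finding a maximum weight $k$-colorable subgraph of a circular-arc graph. For this case Caragiannis (2009) gave a randomized algorithm with ratio about $1.491$; see also Bampas et al. (2011). We know of no earlier ratio below 2 for the full problem with profits and capacities.

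We use the following notation. The nodes $1,\dots,n$ are numbered clockwise, and the *links* are $\ell_j=(j,j+1)$ for $j<n$ and $\ell_n=(n,1)$. An undirected ring has one edge on each link. A bidirected ring has two opposite arcs on each link. We call these arcs edges too, and view the network as two rings, one clockwise and one counterclockwise.

A request $i$ has two distinct ends, a positive rational profit $p_i$, and one or two *permitted routes*. Two routes of one request use complementary sets of links. A *routing* $\mathcal Q$ is a set of permitted routes of distinct requests. Its profit is $p(\mathcal Q)$, and its *load* $L(\mathcal Q,e)$ is the number of its paths that use the edge $e$. It is *$k$-feasible* if $L(\mathcal Q,e)\le c_e$ for all $e$ and its paths can be colored with $k$ colors so that paths with a common edge get different colors. We write $OPT$ for the largest profit of a $k$-feasible routing. The two problems are these.

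**Maximizing Profits in Rings (MPR)**

INSTANCE: an undirected ring with positive integer capacities $c_e$, a number $k$ of colors, and $m$ requests with profits. A request may use either path between its ends, unless one path is prescribed for it.

QUESTION: Find a $k$-feasible routing of largest profit, together with its coloring.

**Maximizing Profits in Bidirected Rings (MPBR)**

INSTANCE: a bidirected ring with positive integer capacity $c'$ on all clockwise arcs and $c''$ on all counterclockwise arcs, a number $k$ of colors, and $m$ requests $(s_i,t_i)$ with profits. A request may use either directed path from $s_i$ to $t_i$.

QUESTION: Find a $k$-feasible routing of largest profit, together with its coloring.

These are the problems of Li et al. (2005), except that we also allow prescribed routes in MPR. Throughout we assume, without loss of generality, that $k\le m$ and that $c_e\le k$ for every edge.

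For every fixed $\varepsilon>0$, we approximate both problems within $8/7+\varepsilon$ in deterministic polynomial time (Theorems 12 and 14). For small $\varepsilon$ this improves every ratio quoted above. The degree of the polynomial grows very quickly as $\varepsilon$ decreases, so the algorithms are much slower than those of Li et al.

The main idea is to cut the ring at a constant number of links. Paths between consecutive cuts form a chain problem. A color class with $j$ paths crossing the cuts becomes easy to reproduce once we give up the cheapest of them, which costs at most a $1/j$ fraction of their profit. Local search reproduces about a $1-j/8$ fraction of such classes in full, simultaneously for all kinds of classes. The loss is therefore about $(j/8)(1/j)=1/8$.

Several ingredients come from earlier work.

- The choice of cuts combines shifting (Hochbaum and Maass, 1985) with linear grouping (Fernandez de la Vega and Lueker, 1981).
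- Local search for set packing with bounded exchanges goes back to Hurkens and Schrijver (1989), and Caragiannis (2009) applied set-packing local search to rings.
- Measuring a local optimum by a different power of the weights is due to Berman (2000) and Berman and Krysta (2003); see also Thiery and Ward (2023).
- Our analysis of local search uses messages and computation trees, as in max-product belief propagation (Bayati et al., 2008).
- Lemma 13 uses Lagrangian patching, as in Berger et al. (2011).

Weighted set packing has recently been improved by Tong and Xu (2026), Taziki and Zenklusen (2026) and Wang et al. (2026), among others. We claim no new ratio for that problem, and Lemma 6 may overlap with their analyses. We need a guarantee that depends on the size of each set and holds for all types of sets at once, so we prove it directly.

Section 2 collects the basic subroutines, and Section 3 gives the packing algorithm. Section 4 treats networks whose capacities are comparable to $k$. Sections 5 and 6 complete the algorithms for MPR and MPBR, and Section 7 concludes.

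## 2. Exact algorithms and basic tools

From now on, $q\ge 8$ is a fixed integer that controls the accuracy. We use the following standard facts about intervals (Schrijver, 2003).

**Theorem 1.** *The edge-path incidence matrix of a set of paths in a chain is totally unimodular. Hence, for nonnegative integer capacities, a most profitable subset obeying the capacities can be found in polynomial time, and it is as good as any fractional choice. Paths in a chain with maximum load $L$ can be colored with $L$ colors in polynomial time.*

**Lemma 2.** *For fixed $k$, an optimal routing in an undirected or bidirected ring with arbitrary capacities can be found in polynomial time.*

**Proof:** Enumerate the at most $2k$ paths that use $\ell_n$, together with their colors. Every other request has at most one permitted route avoiding $\ell_n$. Sweep the links $\ell_1,\dots,\ell_{n-1}$ by dynamic programming. A state at a link is the colored set of chosen paths using it. Together with the enumerated paths, it must be properly colored and obey the capacities on that link. Consecutive states must agree on the paths using both links, and each profit is counted at the first link of its path. There are $(m+1)^{O(k)}$ enumerated choices and states. □

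The next lemma removes small violations of the constraints.

**Lemma 3.** *Let a routing $\mathcal Q$ be given with a coloring by at most $(1+1/q)k$ colors, and let $L(\mathcal Q,e)\le c_e+\Delta$ for all $e$. Suppose that $\Delta=0$, or that $\Delta+2\le c_e/q$ for all $e$. Then a $k$-feasible subset of profit at least $(1-2/q)p(\mathcal Q)$ can be found in polynomial time.*

**Proof:** Keep the $k$ most profitable colors. This retains at least a $1-1/q$ fraction of the profit, and finishes the case $\Delta=0$.

Otherwise, unroll each ring twice into a chain with $2n$ edges, and lift every path so that it begins in the first half. The load of a ring edge is the sum of the loads of its two copies. Give a chain edge of load $L$ the capacity $\lceil(1-1/q)L\rceil$. Choosing every path to the extent $1-1/q$ is fractionally feasible. So Theorem 1 gives a subset that obeys these capacities and retains a $1-1/q$ fraction of the profit. Its load on a ring edge $e$ is at most $(1-1/q)(c_e+\Delta)+2\le c_e$. □

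Removing a nonempty set $T$ of links divides the nodes into intervals, which we call *cells*. A cell is *nontrivial* if it has at least two nodes. An edge is *inside* a cell $C$ if its link is not in $T$ and joins two nodes of $C$.

The *shape* of a path records the ring it lies in, the cells containing its ends, and the set of links of $T$ that it uses. We will use the following observation repeatedly.

> (∗) Let $e$ be inside $C$. A path in the ring of $e$ with no end in $C$ uses $e$ if and only if it uses the link of $T$ immediately preceding $C$.

In particular, two paths of the same shape differ only inside the cells of their ends.

**Lemma 4.** *Let $S$ be a nonempty set of links, $Z$ a multiset of nodes and $r\ge0$ an integer. There is a set $T\supseteq S$ with $|T|\le |S|+2|Z|/(r+1)$ such that every nontrivial cell of $T$ contains at most $r$ elements of $Z$.*

**Proof:** Scan the nodes clockwise, starting just after a link of $S$, and count the elements of $Z$. Whenever the count exceeds $r$ at a node, add both links at that node and reset the count. Each reset accounts for at least $r+1$ elements. □

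## 3. An algorithm for packing sets of prescribed types

Put
$$\alpha=\log_2(3/2),\qquad \kappa(j)=\max\{j^{1-\alpha},\,j/2\}.$$
We will need
$$\kappa(j)\,(1-j/8)\le 1\qquad(1\le j\le7). \tag{1}$$
For the term $j/2$, this is $(j-4)^2\ge0$. The term $j^{1-\alpha}$ equals $1$ at $j=1$ and $4/3$ at $j=2$. At $j=3$ it is below $8/5$, because $\alpha>7/12$ and $3^7>(15/8)^{12}$. For $j\ge4$ it is below $j/2$, because $4^\alpha=9/4$.

### 3.1. An inequality for local optima

For $\mu,s\ge0$ define
$$f(\mu,s)=\max_{0\le\sigma\le s}\Big((\mu+\sigma)^\alpha-\tfrac12\sigma^\alpha\Big).$$

**Lemma 5.** *Let $j\ge1$ and $\mu_1,\dots,\mu_j\ge0$.*

(i) *If $s_1\ge\dots\ge s_j\ge0$, then $\big(\sum_{i=1}^j\mu_i+\sum_{i=2}^js_i\big)^\alpha\le\sum_{i=1}^jf(\mu_i,s_i)$.*

(ii) *If $s\ge0$, then $\sum_{i=1}^jf(\mu_i,s)\le\kappa(j)\big(s+\sum_{i=1}^j\mu_i\big)^\alpha$.*

**Proof:** (i) For $j=1$, take $\sigma=0$. For $j=2$, concavity of $x^\alpha$ gives
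$$(\mu_1+\mu_2+s_2)^\alpha\le(\mu_1+s_2)^\alpha+(\mu_2+s_2)^\alpha-s_2^\alpha\le f(\mu_1,s_1)+f(\mu_2,s_2).$$
Each further index $i$ adds $\mu_i+s_i$ to a sum $x\ge s_2\ge s_i$. Using concavity twice and $2^\alpha=3/2$, we get
$$
\begin{aligned}
(x+\mu_i+s_i)^\alpha-x^\alpha&\le(\mu_i+2s_i)^\alpha-s_i^\alpha\\
&\le(\mu_i+s_i)^\alpha+(2^\alpha-2)s_i^\alpha\le f(\mu_i,s_i).
\end{aligned}
$$

(ii) For $a,b\ge0$, the function $z\mapsto(a+bz^{1/\alpha})^\alpha$ is convex on $z\ge0$, by convexity of the $(1/\alpha)$-norm. Taking $z=\sigma^\alpha$, we see that the maximum defining $f(\mu_i,s)$ is attained at $\sigma=0$ or at $\sigma=s$.

Suppose that $l$ indices use $\sigma=s$ and the other $j-l$ use $\sigma=0$. If $l=0$, the bound follows from concavity. Otherwise, let $u$ be $s$ plus the sum of the $\mu_i$ in the first group, and let $v$ be the sum of the other $\mu_i$. By concavity, the first group contributes at most
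$$l^{1-\alpha}\big(u+(l-1)s\big)^\alpha-\tfrac l2s^\alpha .$$
For fixed $u$, this is convex in $s^\alpha\in[0,u^\alpha]$. Its values at the two ends are $l^{1-\alpha}u^\alpha$ and $\frac l2u^\alpha$, so it is at most $\kappa(l)u^\alpha$. The second group contributes at most $(j-l)^{1-\alpha}v^\alpha$.

Put $\omega=1/(1-\alpha)$. By Hölder's inequality, the total is at most
$$\big(j-l+\kappa(l)^\omega\big)^{1-\alpha}(u+v)^\alpha .$$
Finally,
$$j-l+\kappa(l)^\omega=\max\{j,\ j-l+(l/2)^\omega\}\le\max\{j,(j/2)^\omega\}=\kappa(j)^\omega,$$
since $j-l+(l/2)^\omega$ is convex in $l\in[0,j]$. □

Below, $\Gamma$ denotes neighborhood, $h(X)=\sum_{x\in X}h(x)$, and $x^+=\max\{x,0\}$.

**Lemma 6.** *For every $\eta>0$ there is an integer $\rho=\rho(\eta)$ with the following property. Let a bipartite graph have sides $O$ and $A$, maximum degree at most $7$, and vertex weights $h\ge0$. Suppose that $h(X)\le h(\Gamma(X))$ for all $X\subseteq O$ with $|X|\le\rho$. Then*
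$$\sum_{o\in O}h(o)^\alpha\le\sum_{a\in A}\big(\kappa(\deg a)+\eta\big)h(a)^\alpha .$$

**Proof:** Let $D=\lceil7/\eta^2\rceil$ and $\rho=7^{2D+1}$. For each edge $oa$, put $\mu_0(o,a)=0$ and
$$\mu_{t+1}(o,a)=\Big[h(o)-\sum_{b\in\Gamma(o)\setminus\{a\}}\Big(h(b)-\sum_{o'\in\Gamma(b)\setminus\{o\}}\mu_t(o',b)\Big)\Big]^+. \tag{2}$$
By induction, $\mu_t(o,a)$ is nondecreasing in $t$. Define
$$s_t(a)=h(a)-\sum_{o\in\Gamma(a)}\mu_t(o,a).$$

*We first show that $s_t(a)\ge0$ for $t\le D$.* Build a tree whose root is a copy of $a$ with index $t$, by the following rules.

- A copy of $b\in A$ with index $i$ has one child for each $o\in\Gamma(b)$ with $\mu_i(o,b)>0$, except for the vertex $o$ represented by its parent.
- Such a copy of $o$ has one child, with index $i-1$, for each $b'\in\Gamma(o)\setminus\{b\}$.

Copies with index $0$ are leaves, so the tree has at most $\rho$ vertices. Count the weights of copies from $O$ positively and those from $A$ negatively. By (2) and induction, the subtree at the copy of $o$ in these rules has total weight $\mu_i(o,b)$. Hence, if $x_o$ and $y_b$ are the numbers of copies of $o$ and $b$, then
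$$-s_t(a)=\sum_ox_oh(o)-\sum_by_bh(b).$$

For an edge $ob$, every copy of $o$ is adjacent to a copy of $b$, and every copy of $b$ is adjacent to at most one copy of $o$. Thus $y_b\ge x_o$. For $l\ge1$, the set $X_l=\{o:x_o\ge l\}$ therefore satisfies $\Gamma(X_l)\subseteq\{b:y_b\ge l\}$, and $|X_l|\le\rho$. Summing $h(X_l)\le h(\Gamma(X_l))$ over $l$ gives $s_t(a)\ge0$.

*Next we choose $t$.* Let $\xi_t=\mu_{t+1}-\mu_t\ge0$. For fixed $a$, there are at most $7D$ numbers $\xi_t(o,a)$ with $0\le t<D$. Their sum is at most $h(a)$, since $s_D(a)\ge0$. Their $\alpha$th powers therefore sum to at most $(7D)^{1-\alpha}h(a)^\alpha$. As $\alpha>1/2$, we have $7^{1-\alpha}D^{-\alpha}\le\eta$. Averaging over $t$ gives some $t<D$ with
$$\sum_{\text{edges }oa}\xi_t(o,a)^\alpha\le\eta\sum_ah(a)^\alpha. \tag{3}$$

Fix this $t$. An isolated vertex of $O$ has weight zero. For any other $o\in O$, list its neighbors as $a_1,\dots,a_j$ in nonincreasing order of $s_t$. Equation (2) for the edge $oa_1$ gives
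$$h(o)\le\xi_t(o,a_1)+\sum_{i=1}^j\mu_t(o,a_i)+\sum_{i=2}^js_t(a_i).$$
By subadditivity of $x^\alpha$ and Lemma 5(i),
$$h(o)^\alpha\le\xi_t(o,a_1)^\alpha+\sum_{a\in\Gamma(o)}f\big(\mu_t(o,a),s_t(a)\big).$$
Sum this over $o$. The first terms are bounded by (3). By Lemma 5(ii), the remaining terms that belong to a given $a$ sum to at most $\kappa(\deg a)h(a)^\alpha$. □

### 3.2. The packing algorithm

Fix a rational $\eta$ with $0<\eta\le1/8$, and let $\rho=\rho(\eta)$. We are given a list of sets, each labeled with a *type* $\tau$. All sets of type $\tau$ have the same size $j_\tau\in\{1,\dots,7\}$. A *packing* is a family of pairwise disjoint sets from the list.

**Algorithm: PACK**

INPUT: the list of sets, and an integer $N_\tau\ge0$ for each type.

OUTPUT: a packing $A$.

*Step 1:* Put $g_\tau=\lfloor(1-j_\tau/8-\eta)N_\tau\rfloor$ and $A=\emptyset$. Let $n_\tau$ always denote the number of sets of type $\tau$ in $A$, and let $d_\tau=(g_\tau-n_\tau)^+$.

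*Step 2:* An *exchange* selects at most $\rho$ pairwise disjoint sets, deletes the members of $A$ that meet them, and inserts them. Perform exchanges as long as some exchange decreases $\sum_\tau d_\tau^2$.

*Step 3:* Discard surplus sets until $n_\tau\le N_\tau$ for all $\tau$.

**End of PACK**

**Theorem 7.** *Let $N=\sum_\tau N_\tau$. For fixed $\eta$, Algorithm PACK runs in time polynomial in $N$ and the length of the list. If some packing has exactly $N_\tau$ sets of each type $\tau$, then the output satisfies*
$$(1-j_\tau/8-\eta)N_\tau-\gamma N^{2/3}\le n_\tau\le N_\tau\qquad\text{for every }\tau,$$
*where $\gamma$ depends only on $\eta$.*

**Proof:** The potential $\sum d_\tau^2$ is a nonnegative integer and is initially at most $N^2$. Exchanges can be found by enumeration, so the running time is polynomial.

Let $O$ be the promised packing, and let $A$ be the packing at the end of Step 2. Form the bipartite intersection graph on disjoint copies of $O$ and $A$. A set of type $\tau$ has degree at most $j_\tau$.

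Consider the exchange that inserts $X\subseteq O$, where $|X|\le\rho$. It changes $n_\tau$ by some $z_\tau$, with $\sum|z_\tau|\le8\rho$. The new value of $d_\tau$ is at most $|d_\tau-z_\tau|$. Since the potential does not decrease,
$$\sum_\tau d_\tau z_\tau\le\tfrac12\sum_\tau z_\tau^2\le E,\qquad\text{where }E=32\rho^2. \tag{4}$$

Give a set of type $\tau$ the weight $h=d_\tau$ in $A$, and the weight $h=(d_\tau-E)^+$ in $O$. Then $h(X)\le h(\Gamma(X))$ whenever $|X|\le\rho$. This is trivial if $h(X)=0$. Otherwise it follows by applying (4) to the members of $X$ of positive weight. Lemma 6 and subadditivity now give
$$\sum_\tau N_\tau(d_\tau^\alpha-E^\alpha)\le\sum_\tau(\kappa(j_\tau)+\eta)\,n_\tau d_\tau^\alpha. \tag{5}$$

By (1) and $\kappa(j_\tau)\ge1$, we have $(\kappa(j_\tau)+\eta)g_\tau\le N_\tau$. If $d_\tau>0$, then $n_\tau=g_\tau-d_\tau$, and so $(\kappa(j_\tau)+\eta)n_\tau\le N_\tau-d_\tau$. Substituting in (5) yields
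$$\sum_\tau d_\tau^{1+\alpha}\le E^\alpha N.$$
The $d_\tau$ are integers and $1+\alpha>3/2$, so $d_\tau\le(EN)^{2/3}$. The lower bound follows with $\gamma=E^{2/3}+1$, and Step 3 preserves it. □

## 4. Approximation algorithm for large capacities

In this section the network may be undirected or bidirected. We assume that $c_e\ge\beta k$ for every edge, where $\beta\in(0,1]$ is fixed. Choose $\eta\le\beta/(5q)$ such that $1/\eta$ is an integer.

By Lemma 2, we may assume that $k\ge k_0$ for a sufficiently large constant $k_0=k_0(q,\beta)\ge1/\eta$. Put $r=\lfloor\eta k\rfloor$, so that $r\ge\max\{1,\eta k/2\}$.

Let $H$ be a set of $r$ most profitable requests. They can all be served at once, so
$$p_i\le OPT/r\qquad(i\notin H). \tag{6}$$
We set $H$ aside and add it back at the end. Given a set $T$ of links, call a request *local* if it has a permitted route avoiding $T$. This route is then unique.

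### 4.1. Cutting an optimal routing

**Lemma 8.** *There are link sets $\emptyset\ne S\subseteq T$, with $|T|$ bounded by a function of $\eta$, and routings $\mathcal Q_0,\mathcal Q_1$ of requests outside $H$, such that:*

(a) *the paths of $\mathcal Q_0$ avoid $T$;*

(b) *$\mathcal Q_1$ is $k$-colorable, and each of its paths uses a link of $S$ and serves a nonlocal request;*

(c) *each nontrivial cell of $T$ contains at most $\eta k/|S|$ ends of paths of $\mathcal Q_1$, counted with multiplicity;*

(d) *$L(\mathcal Q_0\cup\mathcal Q_1,e)\le c_e+r$ for all $e$;*

(e) *$p(\mathcal Q_0)+p(\mathcal Q_1)+p(H)\ge(1-\eta)OPT$.*

**Proof:** Let $\mathcal Q$ be an optimal routing with the requests of $H$ removed. Put $S_0=\{\ell_n\}$. Given $S_i$, let $\mathcal L_i$ consist of the paths of $\mathcal Q$ that use a link of $S_i$. Then $|\mathcal L_i|\le2k|S_i|$.

Apply Lemma 4 to $S_i$ and the ends of these paths, with threshold $\lfloor\eta k/|S_i|\rfloor$. This gives $S_{i+1}\supseteq S_i$ with
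$$|S_{i+1}|\le|S_i|+8|S_i|^2/\eta .$$
The sets $\mathcal L_{i+1}\setminus\mathcal L_i$ are disjoint. So one of them, with $0\le i<1/\eta$, has profit at most $\eta\,OPT$. Delete its paths, and put $S=S_i$ and $T=S_{i+1}$.

Move each path of $\mathcal L_i$ that serves a local request to the route avoiding $T$. Such a request has both ends in one nontrivial cell, and each cell has at most $r$ of these requests. Hence no load increases by more than $r$. Let $\mathcal Q_1$ be the unmoved paths of $\mathcal L_i$, and let $\mathcal Q_0$ be all the paths that now avoid $T$. Properties (a)–(e) follow. □

### 4.2. Rebuilding the routing

Fix $S,T,\mathcal Q_0,\mathcal Q_1$ as in Lemma 8, and fix a number $B$ with $OPT/2\le B\le OPT$. For $i\notin H$, round $p_i$ down to a multiple $\hat p_i$ of
$$\theta=\frac{\eta B}{2k|S|}.$$
By (6), $p_i/\theta\le8|S|/\eta^2$, so there are only constantly many rounded profits. Since $|\mathcal Q_1|\le2k|S|$,
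$$\hat p(\mathcal Q_1)\ge p(\mathcal Q_1)-\eta\,OPT. \tag{7}$$

Divide the nonlocal requests outside $H$ into *groups*. Two requests are in the same group if they have the same rounded profit and their permitted routes have the same set of shapes. A *class* is a group together with one of these shapes. Each request of the group has exactly one route in that class.

Fix a $k$-coloring of $\mathcal Q_1$. A *channel* is a nonempty set consisting of all paths of $\mathcal Q_1$ with one color in one ring. Its *type* $\tau$ is the set of classes of its paths. These classes are distinct, because the paths use pairwise disjoint nonempty subsets of $T$.

Let $N_\tau$ be the number of channels of type $\tau$, and let $\hat p(\tau)$ be the rounded profit of one such channel. The number of possible types is bounded by a function of $\eta$. Each ring has at most $k$ channels.

**Lemma 9.** *Given $S$, $T$, $B$ and the numbers $N_\tau$, one can find in polynomial time a routing of profit at least $(7/8-4\eta)OPT$, colored with at most $k+3r$ colors, whose load on each edge $e$ is at most $c_e+3r$.*

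**Proof:** We first replace $\mathcal Q_1$, then replace $\mathcal Q_0$, and finally add $H$.

*Replacing $\mathcal Q_1$.* A *bundle* of type $\tau$ is a set of pairwise edge-disjoint routes of distinct requests, one from each class of $\tau$. List all bundles with $|\tau|\le7$, and regard each as a set of requests labeled by its type. The channels with at most seven paths form a packing with $N_\tau$ sets of each such type. Run Algorithm PACK to obtain $n_\tau$ bundles of type $\tau$. For $|\tau|\ge8$, put $n_\tau=0$.

For each $\tau$, also create $N_\tau-n_\tau$ *open channels*, as follows. Omit from $\tau$ a class of least rounded profit, and assign to the open channel a link $s\in S$ used by that class. From each remaining class, take the route of any request not yet used. These routes avoid $s$, but they need not be edge-disjoint.

Let $\mathcal P_1$ consist of the paths in the bundles and the open channels. In every class, we ask for at most as many paths as $\mathcal Q_1$ has. The paths of $\mathcal Q_1$ serve distinct requests, so no group runs out of requests. By Lemma 8(c), each nontrivial cell contains at most $\eta k/|S|$ ends of paths of $\mathcal P_1$.

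*The profit of $\mathcal P_1$.* For all types, including those with $|\tau|\ge8$, Theorem 7 gives
$$N_\tau-n_\tau\le(|\tau|/8+\eta)N_\tau+\gamma(2k)^{2/3}.$$
An open channel loses at most $\hat p(\tau)/|\tau|$, and this is at most $OPT/r$ by (6). Hence
$$\hat p(\mathcal Q_1)-\hat p(\mathcal P_1)\le(1/8+\eta)\hat p(\mathcal Q_1)+\gamma'k^{2/3}\,OPT/r,$$
where $\gamma'$ depends only on $\eta$. Since $r\ge\eta k/2$, we can choose $k_0$ so that the last term is at most $\eta\,OPT$. With (7), we get
$$p(\mathcal P_1)\ge\tfrac78p(\mathcal Q_1)-3\eta\,OPT. \tag{8}$$

*Coloring $\mathcal P_1$.* Work in one ring. Give each bundle its own color. For $s\in S$, consider the paths of the $k_s$ open channels assigned to $s$. They lie in the chain obtained by removing $s$.

Within one open channel, the paths use pairwise disjoint sets of links of $T$. So the load on a link of $T$ is at most $k_s$. Now consider an edge inside a cell $C$. By (∗), each open channel has at most one path that uses this edge and has no end in $C$. Altogether, at most $\eta k/|S|$ paths have an end in $C$. Thus the load is at most $k_s+\eta k/|S|$.

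Color these paths by Theorem 1, with a separate palette for each $s$. The bundles and open channels of the ring number at most $k$. The total number of colors is therefore at most $k+\eta k$, and hence at most $k+r$.

*Replacing $\mathcal Q_0$.* For an edge $e$ inside a cell $C$, let $b_e$ be the number of paths of $\mathcal Q_1$ that use $e$ and have no end in $C$. By (∗), $b_e$ can be computed from the numbers $N_\tau$, and it is the same for all edges inside $C$ in the same ring.

Give $e$ the capacity $u_e=c_e+r-b_e$. By Lemma 8(d), $u_e\ge0$ and $\mathcal Q_0$ obeys these capacities. Apply Theorem 1 to the routes avoiding $T$ of the local requests outside $H$. We obtain a routing $\mathcal P_0$ that obeys the capacities $u_e$ and has $p(\mathcal P_0)\ge p(\mathcal Q_0)$. It shares no request with $\mathcal P_1$.

In the ring of $e$, at most $b_e+r$ paths of $\mathcal P_1$ use any edge inside $C$. This has two consequences.

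- The load of $\mathcal P_0\cup\mathcal P_1$ on $e$ is at most $u_e+b_e+r=c_e+2r$.
- In a palette of $k+2r$ colors, at least $k+r-b_e$ colors are unused by $\mathcal P_1$ throughout $C$. This number is at least $u_e$, so Theorem 1 colors the paths of $\mathcal P_0$ in $C$ with these colors.

On an edge whose link is in $T$, the load of $\mathcal P_0\cup\mathcal P_1$ is at most that of $\mathcal Q_1$.

*Adding $H$.* Route the requests of $H$ arbitrarily, using $r$ new colors. The result has at most $k+3r$ colors and loads at most $c_e+3r$. By (8) and Lemma 8(e), its profit is at least
$$\tfrac78(1-\eta)OPT-3\eta\,OPT\ge(7/8-4\eta)OPT. \qquad\square$$

### 4.3. The whole algorithm

**Algorithm: LARGE**

INPUT: an undirected or bidirected instance with $c_e\ge\beta k$ for all $e$.

OUTPUT: a $k$-feasible routing.

*Step 1:* If $k<k_0$, solve the instance by Lemma 2 and stop.

*Step 2:* Enumerate all $\emptyset\ne S\subseteq T$ within the size bound of Lemma 8, and all $B=2^j\max_ip_i$ with integer $0\le j\le\log_2m$. Skip a choice if $p_i/\theta>8|S|/\eta^2$ for some $i\notin H$.

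*Step 3:* For each remaining choice, enumerate all vectors $(N_\tau)$ with entries in $\{0,\dots,k\}$. Apply the construction of Lemma 9, followed by Lemma 3 with $\Delta=3r$. Skip the vector if a step cannot be carried out.

*Step 4:* Return the most profitable $k$-feasible routing found.

**End of LARGE**

**Theorem 10.** *Fix $q$ and $\beta$. In an undirected or bidirected ring with $c_e\ge\beta k$ for all $e$, Algorithm LARGE runs in polynomial time and obtains profit at least $(7/8-3/q)OPT$.*

**Proof:** Both $|T|$ and the number of types are bounded by constants, so there are polynomially many choices. Since $\max_ip_i\le OPT\le m\max_ip_i$, one choice is correct for Lemma 9. For this choice Lemma 3 applies, because
$$3r+2\le5r\le\beta k/q\le c_e/q\le k/q .$$
The final profit is at least $(1-2/q)(7/8-4\eta)OPT\ge(7/8-3/q)OPT$. □

## 5. Approximation algorithm for MPR

It remains to treat an undirected ring in which some capacity is much smaller than $k$. In this case we can give a private color to every path through the bottleneck edge.

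**Lemma 11.** *Suppose that the smallest capacity $K$ of an MPR instance satisfies $K\le k/(3q)$. For fixed $q$, a $k$-feasible routing of profit at least $(1-2/q)OPT$ can be found in polynomial time.*

**Proof:** Let $e^*$ have capacity $K$, and put $r=\lfloor K/(4q)\rfloor$. Fix an optimal routing $\mathcal Q$, and let $Y^*$ be the requests that it routes through $e^*$. Lemma 4 gives a set $T$ of at most $1+16q$ links, including that of $e^*$, such that each nontrivial cell contains at most $r$ ends of requests in $Y^*$.

Take the requests that are permitted to use $e^*$, and group them by the set of shapes of their permitted routes. There are constantly many groups. Enumerate $T$ and the number of members of $Y^*$ in each group. From each group, select that many most profitable requests. Let $Y$ be the set of selected requests, and route them through $e^*$.

We show that, for the correct choice, these paths extend to a routing of profit at least $OPT$ with loads at most $c_e+2r$. Within each group, pair the members $i\in Y\setminus Y^*$ with the members $i^*\in Y^*\setminus Y$. Then $p_i\ge p_{i^*}$. For each pair, modify $\mathcal Q$ as follows.

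- Replace the route of $i^*$ by the route of $i$ through $e^*$.
- If $\mathcal Q$ already served $i$, replace the old route of $i$ by the route of $i^*$ avoiding $e^*$. This route is permitted, since the two requests are in the same group.

The profit does not decrease, and each path is replaced by one of the same shape. So loads change only inside cells. An edge inside $C$ is affected only by the at most $r$ pairs in which $i^*$ has an end in $C$. Each pair adds at most two to its load, which proves the assertion.

After $Y$ is routed, the best extension by paths avoiding $e^*$, subject to total loads $c_e+2r$, is a chain problem. We solve it by Theorem 1. Give each path of $Y$ its own color, and color the other paths by Theorem 1. The number of colors is at most
$$K+k+2r\le k+3K\le(1+1/q)k .$$
Apply Lemma 3 with $\Delta=2r$. This is allowed, since either $r=0$ or $2r+2\le4r\le K/q$. Return the best feasible outcome over all enumerated choices. □

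**Algorithm: RING**

INPUT: an instance of MPR.

OUTPUT: a $k$-feasible routing.

*Step 1:* If $\min_ec_e\le k/(3q)$, apply Lemma 11.

*Step 2:* Otherwise, run Algorithm LARGE with $\beta=1/(3q)$.

**End of RING**

**Theorem 12.** *For every fixed $\varepsilon>0$, Algorithm RING with a suitable $q$ is a deterministic polynomial-time $(8/7+\varepsilon)$-approximation algorithm for MPR. This holds for arbitrary profits and capacities, with or without prescribed routes.*

**Proof:** By Theorem 10 and Lemma 11, the algorithm runs in polynomial time and obtains profit at least $(7/8-3/q)OPT$. Choose $q$ so that $7/8-3/q\ge1/(8/7+\varepsilon)$. □

## 6. Approximation algorithm for MPBR

By reflecting the ring, we may assume $c'\le c''$. Put $K=c''$. Any routing that obeys the capacities is $2K$-colorable: in each ring, use $K$ colors for the paths through $\ell_n$ and $K$ colors for the rest. We may therefore replace $k$ by $\min\{k,2K\}$, so that $K\le k\le2K$.

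If $c'$ is comparable to $K$, Theorem 10 applies. Otherwise we first decide which requests to route clockwise, using the following lemma.

**Lemma 13.** *Let a set of paths in a chain be given, with profits at most $\pi$, together with integers $c\ge1$ and $M\ge0$. Call a pair $(X,Y)$ of disjoint subsets admissible if $X$ has load at most $c$ and $|Y|\le M$. In polynomial time one can find an admissible pair whose profit $p(X)+p(Y)$ is within $2c\pi$ of the maximum.*

**Proof:** Let $P$ be the polytope defined by $x,y\ge0$, the constraints $x_i+y_i\le1$, and the load constraints on $x$. Its matrix arises from that of Theorem 1 by adding unit rows and then unit columns. Hence $P$ is integral.

Maximize $\sum p_i(x_i+y_i)$ over $P$ subject to $\sum y_i\le M$, and let $\lambda\ge0$ be an optimal multiplier of this last constraint. Call
$$\sum p_i(x_i+y_i)-\lambda\sum y_i$$
the *value* of a point. Let $\Lambda$ be the maximum value on $P$, and let $F$ be the face on which it is attained. The optimum of the linear program is $\Lambda+\lambda M$, and every optimal solution lies in $F$.

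Find vertices $(X^-,Y^-)$ and $(X^+,Y^+)$ of $F$ that minimize and maximize $\sum y_i$. Then $|Y^-|\le M$. If $\lambda=0$, return $(X^-,Y^-)$. Otherwise complementary slackness gives $|Y^+|\ge M$.

Order the paths by their left ends. The $t$th *hybrid* follows $(X^+,Y^+)$ on the first $t$ paths and $(X^-,Y^-)$ on the others. If there is a path $t+1$, delete from the $X$-part those of the first $t$ paths that use the first edge of path $t+1$. At most $c$ paths are deleted. Afterwards, no path of $X$ among the first $t$ shares an edge with a later path. So the hybrid lies in $P$.

Interchanging the two vertices gives a second point of $P$. The values of the two points sum to at least $2\Lambda-2c\pi$, and each is at most $\Lambda$. Hence every hybrid has value at least $\Lambda-2c\pi$.

As $t$ increases, the size of the $Y$-part moves from $|Y^-|$ to $|Y^+|$ in steps of at most one. So some hybrid has $|Y|=M$. Its profit is at least $\Lambda+\lambda M-2c\pi$. □

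Put $\delta=1/\big(8q^2(16q+3)\big)$.

**Algorithm: BIDIRECTED**

INPUT: an instance of MPBR with $c'\le c''=K\le k\le2K$.

OUTPUT: a $k$-feasible routing.

*Step 1:* If $c'\ge\delta K$, run Algorithm LARGE with $\beta=\delta/2$ and stop.

*Step 2:* Put $r=\lfloor K/(4q)\rfloor$, and let $H$ be a set of $r$ most profitable requests.

*Step 3:* For each link set $T\ni\ell_n$ with $|T|\le1+16q$, and each $M\in\{0,\dots,K\}$:

- *Step 3.1:* Let $R$ be the requests outside $H$ whose clockwise route avoids $T$. Apply Lemma 13 to these routes, with $c=c'$, to obtain $(X,Y)$.
- *Step 3.2:* Route $X$ clockwise, and color it by Theorem 1.
- *Step 3.3:* Run Algorithm RING on the counterclockwise ring, for all requests outside $X$, with their counterclockwise routes prescribed. Combine the result with $X$.

*Step 4:* Return the most profitable routing found.

**End of BIDIRECTED**

**Theorem 14.** *For every fixed $\varepsilon>0$, Algorithm BIDIRECTED with a suitable $q$ is a deterministic polynomial-time $(8/7+\varepsilon)$-approximation algorithm for MPBR.*

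**Proof:** The running time is polynomial, and every routing produced is $k$-feasible. By Theorem 10, we need only consider the case $c'<\delta K$.

Here $K>1/\delta\ge4q$, so $r\ge\max\{1,K/(8q)\}$. The requests of $H$ can all be served counterclockwise. Hence every other profit is at most $\pi=OPT/r$.

Take an optimal routing and remove the requests of $H$. At most $K$ of its counterclockwise paths use $\ell_n$. Lemma 4 gives $T\ni\ell_n$ with $|T|\le1+16q$ such that each nontrivial cell contains at most $r$ ends of these paths. For this $T$, define:

- $X^*$, the requests of $R$ routed clockwise;
- $Y^*$, the requests of $R$ routed counterclockwise;
- $W$, the other requests routed counterclockwise.

Every remaining path of the routing is clockwise and uses a link of $T$. There are at most $c'|T|$ such paths.

The paths of $Y^*$ use every link of $T$, including $\ell_n$. Thus $M=|Y^*|\le K$. Consider the iteration with this $T$ and $M$. The pair $(X^*,Y^*)$ is admissible, so Lemma 13 gives
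$$
\begin{aligned}
p(X)+p(Y)+p(W)+p(H)&\ge OPT-c'(|T|+2)\pi\\
&\ge(1-1/q)OPT,
\end{aligned} \tag{9}
$$
where the last step uses the choice of $\delta$. The four sets on the left are disjoint. We claim that $W\cup Y\cup H$, routed counterclockwise, has load at most $K+2r$ and is $(k+2r)$-colorable.

A path of $Y^*$ has both ends in one nontrivial cell, and it misses only counterclockwise edges inside that cell. Each cell accounts for at most $r$ such paths. So every counterclockwise edge is used by at least $M-r$ paths of $Y^*$. The load of $W\cup Y\cup H$ is therefore at most
$$K-(M-r)+M+r=K+2r .$$

The paths of $Y^*$ have $M$ distinct colors. A path of $W$ that has one of these colors lies inside the cell of the corresponding path of $Y^*$. All such paths of $W$ avoid $T$ and have load at most $r$, so we can recolor them with $r$ new colors. The $M$ freed colors serve $Y$, and $r$ further colors serve $H$. This proves the claim.

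Since $2r+2\le4r\le K/q\le k/q$, Lemma 3 applies in the counterclockwise ring. It shows that the instance of Step 3.3 has optimum at least $(1-2/q)\,p(W\cup Y\cup H)$. Algorithm RING obtains at least a $7/8-3/q$ fraction of this optimum. Together with (9), the total profit is at least
$$(7/8-5/q)(1-1/q)OPT\ge(7/8-6/q)OPT .$$
Choose $q$ so that $7/8-6/q\ge1/(8/7+\varepsilon)$. □

## 7. Conclusion

We have lowered the approximation ratio for MPR and MPBR from $2$ to $8/7+\varepsilon$. The only loss that does not vanish with $\varepsilon$ comes from the open channels in Lemma 9. Our bound on this loss rests on (1), which holds with equality for sets of sizes two and four. We have not shown that $8/7$ is the best possible ratio.

Two further questions remain. One is to obtain a comparable ratio with a practical running time. The other concerns bidirected rings whose capacities vary from arc to arc. Theorem 10 covers these only when all capacities are at least a fixed fraction of $k$.
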